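# Sliding Between Regrets: When External and Stackelberg Regret Are Compatible

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a learner who repeatedly commits to a classifier against strategic agents and wants two guarantees at once: no external regret on the reports she received, and no Stackelberg regret against the reports that other classifiers would have induced. Chen, Liu and Podimata showed that these goals can be incompatible. We characterize when they are. For convex losses and under mild regularity, a family of agents that includes the truthful ones admits both guarantees if and only if every agent satisfies an envelope identity. The identity holds for all agents who maximize their score over a private set of feasible reports, and for all purely adversarial or purely cooperative agents. Our Sliding Algorithm converts any policy into one with $\tilde O(\sqrt T)$ external regret. Against such agents it adds at most $1$ to the policy's total expected loss, although it knows nothing about their utilities. Finally, for classification from manipulated features alone, we determine the optimal trade-off between the two regrets up to a logarithmic factor, with both known and unknown manipulation sets.

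## 1 Introduction

Consider a lender whose applicants adjust their records to her scoring rule. At the end of the year, she can be asked two questions. An auditor who holds the submitted applications may ask whether another rule would have classified them better. Her shareholders may ask whether another rule would have done better had it been announced, so that the applicants had adjusted to it. The first question concerns *external regret*, and the second *Stackelberg regret*. She has reason to care about both. The second measures the quality of her commitment. The first can be checked from the data, and if it is large, she has a standing temptation to abandon the rule she announced.

Chen, Liu and Podimata [7] proved that in some repeated games, making either regret sublinear makes the other linear. They also found two extreme families without this conflict. If every agent is purely adversarial, external regret bounds Stackelberg regret, and if every agent is purely cooperative, the reverse holds. They left open what happens between the extremes. Classification lies there, since an unqualified applicant who raises his score hurts the learner, while a qualified one helps her. In this paper we determine which agents cause the incompatibility, and what it costs to obtain both guarantees against the others.

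### 1.1 Our Results and Techniques

We call an agent *conservative* if the loss gradients that the learner computes from his reports integrate to her true loss, with his reaction included. By the envelope theorem, this covers every agent who maximizes his score within a ball, a graph neighborhood or any other private set, whatever his label. Our first result is that **this condition characterizes compatibility**, up to sets of measure zero (Theorem 3.1). Against any sequence of conservative agents, with full feedback, both regrets can be $\tilde O(\sqrt T)$. Conversely, any regular agent who violates the condition can be mixed with a single truthful agent so that one of the regrets must be linear. In bimatrix games, the condition says exactly that the learner's loss is continuous in her commitment. Thus the two obstacles identified in [7], incompatibility and non-Lipschitz losses, are the same obstacle in these games.

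The positive direction comes from a reduction, the **Sliding Algorithm** (Theorem 4.1). It takes the action $b_t$ of an arbitrary policy and the action $a_t$ of a standard no-regret algorithm, and plays a random point between them. Against all agents, it adds $2\sqrt{T\ln(1+T)}$ to the standard algorithm's external regret. Against conservative agents, its total expected loss exceeds that of the policy by at most $1$. This comparison is counterfactual, because the learner never sees how the agent would have responded to $b_t$. The algorithm maintains one scalar and uses only the gradient at the reported point.

We then consider the 0–1 loss with $N$ classifiers and agents who maximize their acceptance probability. The table gives the optimal rates up to logarithmic factors (Corollary 4.1, Theorems 5.1 and 5.2).

| The learner observes | Best Stackelberg regret with external regret $B\gtrsim\sqrt T$ | Best common bound |
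|---|---|---|
| The manipulation set | $\sqrt T$ | $\sqrt T$ |
| The report, with a known manipulation graph | $\min\{T/\sqrt B,\ \sqrt{NT}+NT/B\}$ | $\min\{T^{2/3},\sqrt{NT}\}$ |
| The report, with private manipulation sets | $\min\{T,\ \sqrt{NT}+NT/B\}$ | $\min\{T,\sqrt{NT}\}$ |

The middle row shows a second, purely informational conflict. Each regret alone can be $O(\sqrt{T\log N})$, but for large classes the best common rate is $T^{2/3}$. Low external regret forces the learner to let agents pool, and pooling hides what she needs to know to evaluate other classifiers.

### 1.2 Related Work

Three lines of research bear on this paper: online strategic classification, the value of commitment, and online learning with several objectives.

Strategic classification was formulated by Hardt et al. [15] and studied online by Dong et al. [10]. Our starting point is [7], whose incompatibility theorem parallels one of Arora et al. [2] for policy regret. For known manipulation graphs, Ahmadi et al. [1] obtained Stackelberg regret $\tilde O(T^{3/4})$, and Hutton et al. [17] obtained the optimal $O(\sqrt{T\log N})$. Their rate is the endpoint $B=T$ of our trade-off, and we borrow their shifted loss estimator. Shao et al. [24] study private manipulation sets. The algorithms in these works control Stackelberg regret only. In performative prediction [21], the two regrets correspond to stability and optimality, which Lee and Zrnic [19] pursue online with separate algorithms. Farina and Perdomo [12] show that no external regret yields a stable mixture, and ask for natural settings that connect stability with optimality. For i.i.d. conservative agents, our results give a mixture that is both approximately stable and approximately optimal.

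In one-shot games with a known prior, commitment is known to have no value in several models of evidence [14, 16, 3], and team-maxmin strategies extend to Nash equilibria [25]. With costly manipulation, commitment does have value [13]. These are the static antecedents of our characterization. In our setting there is no prior, the agents arrive in adversarial order, and their options may be unknown.

The identity behind our algorithm is the exponential scaling identity of Zhang and Cutkosky [26] (see also [9]), which we apply along a flow toward the no-regret action. Our scalar update is the Prod rule that Even-Dar et al. [11] and Sani et al. [22] use to obtain constant regret to a baseline. They observe the baseline's loss, which our learner cannot do. Our potential argument for private sets follows Blackwell's method [4], and the resulting trade-off has the shape of Lattimore's frontier for bandits [18]. The information bound in our lower bound is in the style of Shamir [23].

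## 2 Model

The learner's action set $\mathcal A\subset\mathbb R^n$ is compact and convex. Passing to its affine hull, we assume that it has nonempty interior. An *agent* is a pair $(\ell,r)$, where $r(\alpha)$ is his report when the learner commits to $\alpha$, and $\ell(\alpha,z)$ is her loss on report $z$. His true features and label are part of this pair. An adversary fixes $T$ agents in advance, and at each timestep $t\in[T]$:

1. The learner draws an action $\alpha_t\in\mathcal A$ and commits to it.
2. The agent sees $\alpha_t$ and reports $z_t=r_t(\alpha_t)$.
3. The learner incurs $\ell_t(\alpha_t,z_t)$ and observes the function $\ell_t(\cdot,z_t)$.

An agent's *Stackelberg loss* and *observed gradient* are
$$L(\alpha)=\ell(\alpha,r(\alpha)),\qquad g(\alpha)=\nabla_1\ell(\alpha,r(\alpha)),$$
where $\nabla_1$ holds the report fixed. Under *full feedback*, the learner also observes the function $L_t$ in step 3.

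We assume that $L$ and $g$ are bounded and Borel, and that $\ell(\cdot,z)$ is convex with a Lipschitz gradient, uniformly in $z$. The Lipschitz constant enters none of our upper bounds. Losses are scaled so that
$$|\langle g(\alpha),a-b\rangle|\le1\qquad\text{for all }\alpha,a,b\in\mathcal A.\tag{1}$$
An agent is *truthful* if $r$ is constant. Following [7], he is *purely adversarial* if $\ell(\alpha,r(\alpha))\ge\ell(\alpha,r(\alpha'))$ for all $\alpha,\alpha'$, and *purely cooperative* if the reverse inequality always holds.

**Classification.** Fix classifiers $h_1,\dots,h_N:\mathcal X\to\{0,1\}$, for example all halfspaces with coefficients of a given bit length. Let $\mathcal A=\{\alpha\in\mathbb R_+^N:\sum_i\alpha_i\le1\}$, and identify $h_i$ with the $i$-th unit vector. The action $\alpha$ accepts a report $z$ with probability $f_\alpha(z)=\sum_i\alpha_ih_i(z)$. For a label $y\in\{-1,+1\}$, the expected 0–1 loss is
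$$\ell(\alpha,z)=\tfrac{1+y}2-yf_\alpha(z).$$
An agent has true features $x$, a set $K\ni x$ of feasible reports, and a cost $c:K\to[0,\kappa]$ with $c(x)=0$. He reports a maximizer of $f_\alpha(z)-c(z)$ over $K$, which we assume exists. He stays at $x$ when $x$ is a maximizer, and otherwise breaks ties by any fixed rule. We call him *budgeted* if $c=0$, and *$\delta$-bounded* if $K$ lies within distance $\delta$ of $x$. Against a deterministic classifier, a costly agent behaves like a budgeted one with feasible set $\{c<1\}$ who breaks ties by cost.

The functions $f_\alpha$ are the fractional classifiers of [1]. They are needed here, because with deterministic classifiers external regret alone can be linear (Appendix A.3). The linear lower bound of [1] for fractional classifiers lets the adversary choose the agent after seeing $\alpha_t$, so it does not apply to our protocol.

## 3 Regret Notions

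This section defines the two regrets and characterizes the agents for which they are compatible. Proofs are in Appendix A. Fix a benchmark set $\mathcal H\subseteq\mathcal A$. In classification, $\mathcal H=\{h_1,\dots,h_N\}$.

**Definition 3.1** (External Regret). $R_{\rm ext}=\sum_{t=1}^T\ell_t(\alpha_t,z_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell_t(h,z_t)$.

**Definition 3.2** (Stackelberg Regret). $R_{\rm st}=\sum_{t=1}^TL_t(\alpha_t)-\inf_{h\in\mathcal H}\sum_{t=1}^TL_t(h)$.

**Definition 3.3** (Conservative Agents). An agent is *conservative* if every $C^1$ curve $\gamma:[0,1]\to\mathcal A$ satisfies
$$L(\gamma(1))-L(\gamma(0))=\int_0^1\langle g(\gamma(s)),\dot\gamma(s)\rangle\,ds.\tag{2}$$
He is *almost conservative* if $L$ is Lipschitz and $\nabla L=g$ almost everywhere.

The name is taken from the conservative fields of Bolte and Pauwels [5]. By the theorems of Fubini and Rademacher, conservative agents are almost conservative. The next lemma is a form of the envelope theorem [20].

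**Lemma 3.1.** *Suppose that $r(\alpha)\in\arg\max_{z\in K}u(\alpha,z)$, where the functions $u(\cdot,z)$ are differentiable and uniformly Lipschitz. If $\ell=\varphi\circ u$ for some $C^1$ function $\varphi:\mathbb R\to\mathbb R$, then the agent is conservative.*

The set $K$ is arbitrary, $\varphi$ need not be monotone, and both may differ from agent to agent. The lemma therefore covers:

- purely adversarial and purely cooperative agents, with $K=r(\mathcal A)$ and $u=\pm\ell$;
- budgeted agents of either label under the 0–1 loss;
- agents who maximize a linear score over a compact set, under the logistic or squared loss.

Against a sequence of such agents, neither regret need bound the other (Appendix A.3).

For the converse, call an agent *regular* if $L$ is lower semicontinuous and $g$ is continuous at almost every point.

**Theorem 3.1.** *Let $\mathcal H=\mathcal A$.*

*(a) With full feedback, a single algorithm guarantees that $\mathbb E R_{\rm ext}$ and $\mathbb E R_{\rm st}$ are both $O(\sqrt{nT\log T})$ on every sequence of almost conservative agents.*

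*(b) Let $\theta$ be a regular agent who is not almost conservative. Then there are a truthful agent $\theta'$, a distribution on $\{\theta,\theta'\}$ and a constant $c_0>0$ such that, on i.i.d. agents from this distribution, every learner has*
$$\max\{\mathbb E R_{\rm ext},\ \mathbb E R_{\rm st}\}\ge c_0T\qquad\text{for all }T.$$
*This holds even if she knows the distribution. The agent $\theta'$ may instead be taken purely adversarial with affine losses.*

For part (b), we use the truthful agent to make a chosen point the unique Stackelberg optimum. The learner must then play near that point, so the observed gradients there cannot all favor moving in one direction. Applying this at well-chosen points yields a mean value inequality between $L$ and $g$, which forces $\nabla L=g$.

**Corollary 3.1.** *Let $\mathcal A$ be the leader's simplex in a bimatrix game. A follower who breaks ties in the leader's favor is regular, and he is almost conservative if and only if $L$ is continuous.*

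## 4 The Sliding Algorithm

Suppose that the learner's preferred policy recommends $b$, while retraining on past reports recommends $a$. Imagine moving from $b$ to $a$ in front of one conservative agent. Wherever she has linearized external regret to $a$, the observed gradient favors continuing toward $a$. By (2), her Stackelberg loss is falling at exactly those places. So external regret comes with a saving relative to $b$.

She meets each agent only once, and so she stops at a random point of the segment. The right distribution makes the exchange between regret and saving exact.

**Lemma 4.1.** *Let $a,b\in\mathcal A$ and $\mu>0$, and let $\xi$ be uniform on $[0,1]$. Put $\alpha=a+\xi^\mu(b-a)$ and $e=\langle g(\alpha),\alpha-a\rangle$. Every agent satisfies $|e|\le1$, $\mathbb E|e|\le\frac1{1+\mu}$ and $\mathbb Ee^2\le\frac1{1+2\mu}$. If (2) holds on the subsegments of $[a,b]$, then*
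$$\mathbb E[L(\alpha)+\mu e]=L(b).\tag{3}$$

**Sliding Algorithm Overview.** The parameter $\mu$ is the exchange rate between the two regrets. When it is small, the learner stays near $b$. As external regret accumulates, she raises $\mu$ and slides toward $a$. The actions $a_t$ come from a *base algorithm*, such as Hedge or online gradient descent. It is fed the vectors $\mathbf g_t=g_t(\alpha_t)$ and guarantees $\sum_t\langle\mathbf g_t,a_t-h\rangle\le R_0$ for all $h\in\mathcal H$ on every run. The *reference actions* $b_t\in\mathcal A$ may depend arbitrarily on the past and on independent randomness.

---
**Algorithm 1** Sliding Algorithm

1. Set $\eta=\sqrt{\ln(1+T)/T}$ and $\mu_1=\eta$.
2. For $t=1,\dots,T$:
   - Receive $a_t$ and $b_t$, and draw $\xi_t$ uniformly from $[0,1]$.
   - Commit to $\alpha_t=a_t+\xi_t^{\mu_t}(b_t-a_t)$.
   - Compute $\mathbf g_t$ from the report and pass it to the base algorithm.
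   - Set $e_t=\langle\mathbf g_t,\alpha_t-a_t\rangle$ and $\mu_{t+1}=\mu_t(1+\eta e_t)$.
---

**Theorem 4.1.** *Let $T\ge10$. Against arbitrary agents, the Sliding Algorithm satisfies*
$$\mathbb E R_{\rm ext}\le R_0+2\sqrt{T\ln(1+T)}.$$
*Against conservative agents, it also satisfies*
$$\mathbb E\sum_{t=1}^TL_t(\alpha_t)\le\mathbb E\sum_{t=1}^TL_t(b_t)+1.\tag{4}$$

Full proofs for this section are in Appendix B.

*Proof Sketch.* By (3), the expected excess loss over $b_t$ is $-\mathbb E[\mu_te_t]$. The update makes $\mu_te_t=(\mu_{t+1}-\mu_t)/\eta$, so these terms telescope to at most $\mu_1/\eta=1$. For external regret, $\mu_t$ grows exponentially with $\sum_te_t$, while its expectation grows by at most $\eta$ per timestep. ∎

Use Hedge over $\mathcal H$ as the base algorithm, and draw $b_t$ from a second copy of Hedge run on the losses $L_t(h_i)$. This gives the following.

**Corollary 4.1.** *For classification against budgeted agents with full feedback and $T\ge10$, the learner can guarantee*
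$$\mathbb ER_{\rm st}\le\sqrt{(T/2)\ln N}+1,\qquad\mathbb ER_{\rm ext}\le\sqrt{(T/2)\ln N}+2\sqrt{T\ln(1+T)}.$$

An agent who trades acceptance probability against cost is generally not conservative for the 0–1 loss. The same algorithm still gives a guarantee, and the damage is bounded by the costs paid. Define the *cost-adjusted loss* $\tilde L(\alpha)=L(\alpha)+y\,c(r(\alpha))$. It charges the learner for the effort of positive agents and credits her for that of negative ones.

**Theorem 4.2.** *For classification with arbitrary unknown costs in $[0,\kappa]$, inequality (4) holds with $\tilde L_t$ in place of $L_t$. It therefore holds for $L_t$ with an additional term $\kappa T$. Conversely, for every $\kappa\in(0,1)$ there are an i.i.d. instance and a fixed reference action $b$ for which every learner has*
$$\mathbb E\sum_{t=1}^T\big(L_t(\alpha_t)-L_t(b)\big)+\kappa\,\mathbb ER_{\rm ext}\ge\kappa(1-\kappa)T/3.$$

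## 5 Learning from Reports Alone

We now consider classification against budgeted agents when the learner observes only $(z_t,y_t)$. In the *public* model, $K_t=K(x_t)$ for a known map $K(\cdot)$, such as a ball of known radius or a directed manipulation graph. In the *private* model, the sets $K_t$ are arbitrary and unknown. For an external regret allowance $B$, define
$$\Gamma_{\rm priv}=\min\Big\{T,\ \sqrt{NT}+\frac{NT}B\Big\},\qquad\Gamma_{\rm pub}=\min\Big\{\Gamma_{\rm priv},\ \frac T{\sqrt B}\Big\}.$$
Write $\Gamma$ for the quantity belonging to the model at hand, and let $\Lambda=\ln(NT)$.

**Theorem 5.1.** *Let $N\ge2$, $T\ge10$ and $\sqrt{T\Lambda}\le B\le T$. In either model, for any $N$ classifiers, there is a learner with $\mathbb ER_{\rm ext}\le12B$ and $\mathbb ER_{\rm st}\le10\Lambda\Gamma$ on every sequence of budgeted agents.*

**Theorem 5.2.** *Let $N\ge6$ and $\delta>0$. In either model, there are $N$ linear classifiers in $\mathbb R^2$ and a finite family of $\delta$-bounded budgeted agents such that the following holds for all $T,B\ge1$. A learner with $\mathbb ER_{\rm ext}\le B$ on every sequence from the family has $\mathbb ER_{\rm st}\ge2^{-13}\Gamma$ on some sequence. This holds even if she may commit to arbitrary functions $f:\mathbb R^2\to[0,1]$.*

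In particular, take $N=T$ in the public model. Any algorithm with the optimal Stackelberg regret $\tilde O(\sqrt T)$ has external regret $\tilde\Omega(T)$ in the worst case. With the optimal external regret $\tilde O(\sqrt T)$, the best Stackelberg regret is $\tilde\Theta(T^{3/4})$. The proofs are in Appendix C.

*Proof Sketch.* For private sets, (3) provides an unbiased estimate of the Stackelberg loss of the classifier from which the learner slides. Its variance is of order $1+\mu$, and one potential function balances this against external regret. For public sets, the learner skips the slide on about $B$ timesteps, on which rejected agents reveal their true features.

The lower bound hides one classifier that negative agents pass slightly less often than the others, with advantage $\Delta$. Testing a few candidates costs external regret of order $\Delta$. Letting negative agents stay at their true features tests all candidates at once. But it costs constant external regret, because those reports are easy to classify in hindsight. ∎

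## 6 Discussion and Open Questions

We have shown that, for regular agents, the conflict between external and Stackelberg regret comes down to the failure of an envelope identity. When the identity holds, any policy can be made no-regret at an additive cost of one. When the policy must itself be learned from reports, a quantitative trade-off remains, which we determined up to a logarithmic factor.

Several questions remain. The truthful agent in Theorem 3.1(b) has a general convex loss, and a narrower class of losses could tolerate some non-conservative agents. Our lower bound uses irregular manipulation sets, so the trade-off for Euclidean balls under the 0–1 loss may be better. Our guarantees hold in expectation, and we have not determined their high-probability counterparts. Finally, we assume exact, myopic best responses. It would be interesting to know how much of (4) survives when agents sacrifice a little utility in order to mislead the learner.

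## References

[1] S. Ahmadi, A. Blum, and K. Yang. Fundamental bounds on online strategic classification. *EC*, 2023.

[2] R. Arora, M. Dinitz, T. V. Marinov, and M. Mohri. Policy regret in repeated games. *NeurIPS*, 2018.

[3] E. Ben-Porath, E. Dekel, and B. L. Lipman. Mechanisms with evidence: Commitment and robustness. *Econometrica*, 2019.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[5] J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 2021.

[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] Y. Chen, Y. Liu, and C. Podimata. Grinding the space: Learning to classify against strategic agents. Manuscript, 2019. Revised as: Learning strategy-aware linear classifiers. *NeurIPS*, 2020.

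[8] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[9] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[10] J. Dong, A. Roth, Z. Schutzman, B. Waggoner, and Z. S. Wu. Strategic classification from revealed preferences. *EC*, 2018.

[11] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[12] G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

[13] A. Frankel and N. Kartik. Improving information from manipulable data. *Journal of the European Economic Association*, 2022.

[14] J. Glazer and A. Rubinstein. A study in the pragmatics of persuasion: A game theoretical approach. *Theoretical Economics*, 2006.

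[15] M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. *ITCS*, 2016.

[16] S. Hart, I. Kremer, and M. Perry. Evidence games: Truth and commitment. *American Economic Review*, 2017.

[17] C. Hutton, A. Melrod, and H. Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.

[18] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

[19] J. Lee and T. Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.

[20] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

[21] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

[22] A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

[23] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

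[24] H. Shao, A. Blum, and O. Montasser. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023.

[25] B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 1997.

[26] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## Appendix A Supplementary Material for Section 3

Throughout the appendices we use two standard facts about Hedge on $N$ experts [6].

**(H1)** If the losses of each timestep lie in an interval of length one, Hedge tuned for horizon $T$ has regret at most $\sqrt{(T/2)\ln N}$ on every sequence of at most $T$ timesteps.

**(H2)** With rate $\nu$ and losses satisfying $\nu\hat L_t(j)\ge-1$, its distributions $q_t$ satisfy, for every $i$,
$$\sum_t\big(\langle q_t,\hat L_t\rangle-\hat L_t(i)\big)\le\frac{\ln N}\nu+\nu\sum_{t,j}q_t(j)\hat L_t(j)^2.$$

### A.1 Conservative Agents Are Compatible

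*Proof of Lemma 3.1.* Fix a $C^1$ curve $\gamma$. The function $\bar u(s)=\max_{z\in K}u(\gamma(s),z)$ is Lipschitz. Let $s\in(0,1)$ be a point where it is differentiable, and let $z=r(\gamma(s))$. The function $s'\mapsto\bar u(s')-u(\gamma(s'),z)$ is nonnegative and vanishes at $s$. Hence $\bar u'(s)=\langle\nabla_1u(\gamma(s),z),\dot\gamma(s)\rangle$. By the chain rule, the Lipschitz function $L\circ\gamma=\varphi\circ\bar u$ has derivative $\langle g(\gamma(s)),\dot\gamma(s)\rangle$ almost everywhere. Integrating gives (2). ∎

*Proof of Theorem 3.1(a).* We use Theorem 4.1, whose proof needs (2) only on the subsegments of $[a_t,b_t]$.

Fix $a,b\in\mathcal A$ and $\epsilon\in(0,1)$. Draw $w$ uniformly from $\mathcal A$, and put $a'=(1-\epsilon)a+\epsilon w$ and $b'=(1-\epsilon)b+\epsilon w$. For each $s$, the point $a'+s(b'-a')$ has a density. By Fubini's theorem, almost surely $L$ is differentiable with gradient $g$ at this point for almost every $s$. Since $L$ is Lipschitz, (2) then holds on all subsegments of $[a',b']$.

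Let $\|\cdot\|_{\mathcal A}$ be the norm with unit ball $\mathcal A-\mathcal A$. By (1), $|\langle g,v\rangle|\le\|v\|_{\mathcal A}$. Letting $\epsilon\to0$ above shows that $L$ is 1-Lipschitz in this norm. By a volume argument, $\mathcal A$ has a $1/T$-net in this norm with at most $(3T)^n$ points.

Run two copies of Hedge on the net. The first receives the losses $\langle\mathbf g_t,\cdot\rangle$ and outputs its mean. The second receives $L_t$ and outputs a sample. Perturb the two outputs as above with $\epsilon=1/T$, and give the results to Algorithm 1 as $a_t$ and $b_t$. The net and the perturbation each cost at most $1$ in total, for either copy. Fact (H1) and Theorem 4.1 give the claim. ∎

### A.2 All Other Regular Agents Are Incompatible

Fix a regular agent $\theta$. A *witness* consists of a convex function $\psi:\mathbb R^n\to\mathbb R$ with Lipschitz gradient, a minimizer $\alpha^*$ of $L+\psi$ on $\mathcal A$, a relatively open set $\mathcal U\ni\alpha^*$ and a point $b\in\mathcal A$, such that
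$$\sup_{\alpha\in\mathcal U}\langle g(\alpha)+\nabla\psi(\alpha^*),\,b-\alpha^*\rangle<0.\tag{5}$$

**Lemma A.1.** *If a witness exists, the conclusion of Theorem 3.1(b) holds.*

*Proof.* Let $\psi_1=\psi+\|\cdot-\alpha^*\|^2$. Choose $k>0$ so that $k\nabla\psi_1$ satisfies (1), and let $\theta'$ be the truthful agent with loss $k\psi_1$. Alternatively, let $\theta'$ have $r(\alpha)=\alpha$ and the affine loss $k\psi_1(z)+k\langle\nabla\psi_1(z),\alpha-z\rangle$. This agent is purely adversarial by convexity, and has the same Stackelberg loss and observed gradient.

Draw $\theta$ with probability $p=k/(1+k)$ and $\theta'$ otherwise. Write $pF_\alpha(h)$ for the expected loss of $h$ on the report induced by $\alpha$. Then
$$F_\alpha(\alpha)=L(\alpha)+\psi_1(\alpha),\qquad\nabla F_\alpha(\alpha)=g(\alpha)+\nabla\psi_1(\alpha).$$
The functions $F_\alpha$ have uniformly bounded and uniformly Lipschitz gradients.

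Let $D^2=\frac1T\sum_t\mathbb E\|\alpha_t-\alpha^*\|^2$. Agent $t$ is independent of $\alpha_t$, and $\alpha^*$ minimizes $L+\psi$. Comparing with $\alpha^*$ therefore gives
$$\mathbb ER_{\rm st}\ge pTD^2.$$

Since $\nabla\psi_1(\alpha^*)=\nabla\psi(\alpha^*)$, we have $\nabla F_\alpha(\alpha^*)=g(\alpha)+\nabla\psi(\alpha^*)+O(\|\alpha-\alpha^*\|)$. By (5), there are $\epsilon,\rho>0$ such that $\langle\nabla F_\alpha(\alpha^*),b-\alpha^*\rangle\le-2\epsilon$ whenever $\|\alpha-\alpha^*\|\le\rho$. By smoothness, for a small fixed $\lambda\in(0,1]$, the point $h=\alpha^*+\lambda(b-\alpha^*)$ satisfies $F_\alpha(\alpha^*)-F_\alpha(h)\ge\lambda\epsilon$ for all these $\alpha$. Hence there is a constant $C$ such that
$$F_\alpha(\alpha)-F_\alpha(h)\ge\lambda\epsilon-C\|\alpha-\alpha^*\|\qquad\text{for all }\alpha\in\mathcal A.$$
Within distance $\rho$ of $\alpha^*$ this follows from the Lipschitz bound on $F_\alpha$. Elsewhere it holds because the left side is bounded.

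Comparing with $h$ and using the Cauchy–Schwarz inequality gives $\mathbb ER_{\rm ext}\ge pT(\lambda\epsilon-CD)$. If $D\le\lambda\epsilon/(2C)$, this is at least $pT\lambda\epsilon/2$. Otherwise $\mathbb ER_{\rm st}\ge pT(\lambda\epsilon/(2C))^2$. ∎

The next proof adapts the penalization argument for mean value inequalities in nonsmooth analysis [8].

**Lemma A.2.** *Suppose that no witness exists. Then for all $a,b\in\mathcal A$ and every relatively open $\mathcal U\supseteq[a,b]$,*
$$L(b)-L(a)\le m:=\sup_{\alpha\in\mathcal U}\langle g(\alpha),b-a\rangle.$$

*Proof.* Suppose that $m<m'<L(b)-L(a)$. Then $a\ne b$. Let $\tau(\alpha)=\langle\alpha-a,b-a\rangle/\|b-a\|^2$, and let $Q(\alpha)$ be the squared distance from $\alpha$ to $[a,b]$. The function $\psi_M=-m'\tau+MQ$ is convex with Lipschitz gradient. By lower semicontinuity, $L+\psi_M$ has a minimizer $\alpha_M$ on $\mathcal A$, and
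$$L(\alpha_M)-m'\tau(\alpha_M)+MQ(\alpha_M)\le L(a).$$
Thus $Q(\alpha_M)\to0$ as $M\to\infty$. Along a subsequence, $\alpha_M\to\bar\alpha=a+\bar s(b-a)$ with $\bar s\in[0,1]$. Lower semicontinuity gives $L(\bar\alpha)-m'\bar s\le L(a)$. Since $L(b)-m'>L(a)$, we have $\bar s<1$.

By convexity, $\langle\nabla Q(\alpha_M),b-\alpha_M\rangle\le Q(b)-Q(\alpha_M)\le0$. Also $b-\alpha_M\to(1-\bar s)(b-a)$, and $g$ is bounded. Therefore
$$\sup_{\alpha\in\mathcal U}\langle g(\alpha)+\nabla\psi_M(\alpha_M),\,b-\alpha_M\rangle\le(1-\bar s)(m-m')+o(1).$$
For large $M$ in the subsequence, the right side is negative and $\alpha_M\in\mathcal U$. This is a witness, a contradiction. ∎

*Proof of Theorem 3.1(b).* By Lemma A.1, it suffices to show that a regular agent without a witness is almost conservative. Lemma A.2 with $\mathcal U=\mathcal A$ shows that $L$ is Lipschitz. By Rademacher's theorem and regularity, at almost every interior point $a$ the function $L$ is differentiable and $g$ is continuous. At such a point, apply Lemma A.2 with $b=a+\epsilon v$ and with $\mathcal U$ the ball of radius $2\epsilon\|v\|$ around $a$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\langle\nabla L(a),v\rangle\le\langle g(a),v\rangle$ for every $v\neq0$. Hence $\nabla L(a)=g(a)$. ∎

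*Proof of Corollary 3.1.* The best-response correspondence has a closed graph, so favorable tie-breaking makes $L$ lower semicontinuous. Outside finitely many hyperplanes, the rankings of the follower's actions by utility and by loss are locally constant. There $g$ is locally constant and equals $\nabla L$. So the follower is regular, and is almost conservative exactly when $L$ is Lipschitz. Finally, $L$ selects among finitely many affine functions on a convex set, so it is Lipschitz exactly when it is continuous. ∎

### A.3 Two Examples

**Example A.1.** A single classifier $h_1$ accepts a point $v$ and rejects a point $x$, so $\mathcal A=[0,1]$. With probability $1/3$, the agent is positive and has $K=\{v\}$. Otherwise he is negative, starts at $x$, and can move to $v$ at cost $\kappa$. He does so exactly when $\alpha>\kappa$. With $I=\mathbb 1\{\alpha>\kappa\}$, the expected loss of $h\in[0,1]$ on the report induced by $\alpha$ is
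$$\tfrac13(1-h)+\tfrac23hI.\tag{6}$$
Take $\kappa=0$. The action $\alpha=0$ minimizes the expected Stackelberg loss, yet has external regret $1/3$ per timestep. Moreover, each deterministic action $\alpha\in\{0,1\}$ has regret $1/6$ to the average of the comparators $0$ and $1$. So a learner restricted to these two classifiers has linear external regret against them.

**Example A.2.** For $i=1,2$, let $h_i$ accept only the point $v_i$. All agents are positive and budgeted, and start at points that both classifiers reject. Half of them can reach $v_1$ and $v_2$, and the others can reach only $v_2$. Always playing $h_1$ has external regret $0$ and Stackelberg regret $T/2$.

## Appendix B Supplementary Material for Section 4

*Proof of Lemma 4.1.* The variable $s=\xi^\mu$ has density $\frac1\mu s^{1/\mu-1}$ on $(0,1)$ and moments $\mathbb Es^k=1/(1+k\mu)$. By (1), $|e|\le s$, which gives the first three claims.

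Let $\lambda(s)=L(a+s(b-a))$. By (2), $\lambda$ is Lipschitz and $e=s\lambda'(s)$ for almost every $s$. Hence
$$\mathbb E[L(\alpha)+\mu e]=\int_0^1\Big(\tfrac1\mu s^{1/\mu-1}\lambda(s)+s^{1/\mu}\lambda'(s)\Big)ds=\Big[s^{1/\mu}\lambda(s)\Big]_0^1=L(b).\qquad∎$$

*Proof of Theorem 4.1.* For $T\ge10$ we have $\eta\le1/2$, so every $\mu_t$ is positive. Condition on everything that precedes the draw of $\xi_t$. By Lemma 4.1, the increment $\mu_{t+1}-\mu_t=\eta\mu_te_t$ has conditional expectation at most $\eta\mu_t/(1+\mu_t)\le\eta$. Thus
$$\mathbb E[\mu_{T+1}/\mu_1]\le1+T.\tag{7}$$
We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. With Jensen's inequality, this gives
$$\eta\,\mathbb E\sum_te_t-\eta^2T\le\mathbb E\ln\frac{\mu_{T+1}}{\mu_1}\le\ln(1+T).$$
So $\mathbb E\sum_te_t\le2\sqrt{T\ln(1+T)}$. By convexity, on every run and for every $h\in\mathcal H$,
$$\sum_t\big(\ell_t(\alpha_t,z_t)-\ell_t(h,z_t)\big)\le\sum_te_t+\sum_t\langle\mathbf g_t,a_t-h\rangle\le\sum_te_t+R_0.\tag{8}$$
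This proves the first claim. For conservative agents, (3) gives
$$\mathbb E\sum_t\big(L_t(\alpha_t)-L_t(b_t)\big)=-\mathbb E\sum_t\mu_te_t=\frac{\mu_1-\mathbb E\mu_{T+1}}\eta\le1.\qquad∎$$

*Proof of Theorem 4.2.* The loss
$$\ell(\alpha,z)+y\,c(z)=\tfrac{1+y}2-y\big(f_\alpha(z)-c(z)\big)$$
is an affine function of the agent's utility. By Lemma 3.1, the agent is conservative for this loss. Its Stackelberg loss is $\tilde L$, and its observed gradient is still $g$. Hence (3) and (4) hold for $\tilde L$. Replacing $\tilde L_t(\alpha_t)-\tilde L_t(b_t)$ by $L_t(\alpha_t)-L_t(b_t)$ changes it by at most $\kappa$.

For the converse, use Example A.1 with $b=\kappa$. By (6), the expected Stackelberg loss of $\alpha$ is at least $\frac{1-\kappa}3+\frac23\kappa I$, and that of $b$ is $\frac{1-\kappa}3$. The excess over $b$ is thus at least $\frac23\kappa I$ per timestep. The external regret to $h_1$ is at least $\frac{1-\kappa}3-\frac23I$ per timestep. Adding $\kappa$ times the second bound to the first gives $\kappa(1-\kappa)/3$. ∎

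**Remark B.1** (Stronger Notions of Regret). Against conservative agents, external regret can be replaced by regret to any finite family $\Phi$ of Lipschitz maps $\mathcal A\to\mathcal A$. Let $\phi_t$ be the mean of Hedge on $\Phi$ with losses $\langle\mathbf g_t,\phi(\alpha_t)\rangle$. Solve $\dot\gamma=\phi_t(\gamma)-\gamma$ with $\gamma(0)=b_t$. The solution stays in $\mathcal A$ by convexity. Play $\alpha_t=\gamma(\tau)$, where $\tau$ is exponential with mean $\mu_t$, and update with $e_t=\langle\mathbf g_t,\alpha_t-\phi_t(\alpha_t)\rangle$.

By (2), $e_t=-(L_t\circ\gamma)'(\tau)$ almost surely, so integration by parts gives (3), and (4) follows as before. Identity (3) also gives (7), because $L_t$ varies by at most $1$ on $\mathcal A$. The expected $\Phi$-regret is therefore at most $\sqrt{(T/2)\ln|\Phi|}+2\sqrt{T\ln(1+T)}$.

## Appendix C Supplementary Material for Section 5

Theorem 5.1 follows from Lemmas C.1 and C.2. In the public model, the learner runs the algorithm of Lemma C.2 if $T/\sqrt B\le\Gamma_{\rm priv}$, and that of Lemma C.1 otherwise. In both lemmas, the base algorithm is Hedge on $\mathcal H$, so $R_0\le B$. The hypothesis $\sqrt{T\Lambda}\le B\le T$ implies $\Lambda\le B$.

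### C.1 Private Manipulation Sets

**Lemma C.1.** *There is a learner with $\mathbb ER_{\rm ext}\le12B$ and $\mathbb ER_{\rm st}\le10\Lambda\Gamma_{\rm priv}$.*

*Proof.* We may assume $B\le\sqrt{NT\Lambda}$, since otherwise we can run the algorithm with this smaller value. It then suffices to prove $\mathbb ER_{\rm st}\le10\Lambda NT/B$, because $R_{\rm st}\le T$ always holds. Set $\eta=\Lambda/(2B)$ and $\nu=B/(2NT)$. Then
$$\nu\le\eta\le\tfrac12,\qquad\nu N\le\tfrac12,\qquad\nu\eta NT=\Lambda/4.$$

The learner keeps a weight $U$ for external regret and a weight $W(i)$ for Stackelberg regret to each $h_i$. All weights start at $1$. At each timestep, whose index we suppress, she computes
$$\Psi=U+\sum_iW(i),\qquad V(i)=W(i)+2\eta\Psi,\qquad V=\sum_iV(i),\qquad q(i)=\frac{V(i)}V,\qquad\mu=\frac{\eta U}{\nu V}.$$
She draws $J\sim q$ and plays $\alpha$ as in Lemma 4.1, with $a$ from the base algorithm and $b=h_J$. From $(z,y)$ she computes $L(\alpha)$, $e$ and
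$$\hat L(i)=\frac{\mathbb 1\{J=i\}}{q(i)}\big(L(\alpha)+\mu e\big),\qquad\hat d(i)=L(\alpha)-\hat L(i).$$
She then multiplies $U$ by $1+\eta e$ and each $W(i)$ by $\exp(\nu\hat d(i))$.

Condition on the past. By (3), $\mathbb E\hat d(i)=\mathbb EL(\alpha)-L(h_i)\in[-1,1]$. Since $L(\alpha)\in[0,1]$ and $e\ge-1$,
$$\nu\hat d(i)\le\nu+\frac{\nu\mu}{q(i)}=\nu+\frac{\eta U}{V(i)}\le1.$$
We have $\exp(x)\le1+x+x^2$ for $x\le1$, so the increase of $\Psi$ is at most
$$\eta Ue+\nu\sum_iW(i)\hat d(i)+\nu^2\sum_iW(i)\hat d(i)^2.\tag{9}$$

The choice of $\mu$ gives $\nu\sum_iV(i)\hat d(i)=-\nu V\mu e=-\eta Ue$. The first two terms of (9) therefore sum to $-2\nu\eta\Psi\sum_i\hat d(i)$, whose expectation is at most $2\nu\eta N\Psi$.

By Lemma 4.1, $\mathbb E[(L(\alpha)+\mu e)^2\mid J]\le2+2\mu^2/(1+2\mu)\le2+\mu$. Hence
$$\mathbb E\hat d(i)^2\le2+\frac{2(2+\mu)}{q(i)}\le\frac{6+2\mu}{q(i)}.$$
We also have $W(i)/q(i)\le V$ and $\nu V\le\nu\Psi+2\nu N\eta\Psi\le2\eta\Psi$. The last term of (9) thus has expectation at most
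$$\nu^2NV(6+2\mu)=\nu N(6\nu V+2\eta U)\le14\nu\eta N\Psi.$$

Iterating over the timesteps gives $\mathbb E\Psi_{T+1}\le(N+1)\exp(16\nu\eta NT)\le\exp(5\Lambda)$. By Jensen's inequality, $\mathbb E\ln W_{T+1}(i)\le5\Lambda$ for every $i$. This means $\mathbb ER_{\rm st}\le5\Lambda/\nu=10\Lambda NT/B$.

Likewise $\mathbb E\ln U_{T+1}\le5\Lambda$, so $\mathbb E\sum_te_t\le5\Lambda/\eta+\eta T\le11B$. Inequality (8) completes the proof. ∎

### C.2 Public Manipulation Sets

**Lemma C.2.** *In the public model, there is a learner with $\mathbb ER_{\rm ext}\le4B$ and $\mathbb ER_{\rm st}\le5T\sqrt{\Lambda/B}$.*

*Proof.* Set $\rho=B/T$, $\epsilon=\frac12\sqrt{\Lambda/B}\le\frac12$ and $\nu=\rho\epsilon$. The learner runs a second copy of Hedge on $\mathcal H$, with rate $\nu$ and distributions $q_t$. With probability $\epsilon$ she sets $b_t=0$, the classifier that rejects everything. Otherwise she draws $b_t$ from $q_t$. Independently, with probability $\rho$, she *probes* by committing to $b_t$ itself. On all other timesteps she executes one step of Algorithm 1.

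On a probe, set $e_t=0$ and do not update the base algorithm. Then (3) holds trivially and $\mu_t$ is unchanged, so the proof of Theorem 4.1 still gives (4). Each probe adds at most $1$ to the external regret. Therefore
$$\mathbb ER_{\rm ext}\le\rho T+R_0+2\sqrt{T\ln(1+T)}\le4B.$$

It remains to bound the regret of the actions $b_t$. Let $D_t(i)$ indicate that $h_i$ rejects all of $K(x_t)$. As in [17], we estimate a shifted loss, using
$$L_t(h_i)=\mathbb 1\{y_t=-1\}+y_tD_t(i).$$
Let $E_t$ be the event that timestep $t$ is a probe and the agent is rejected. On $E_t$ the agent has stayed at $x_t$, so the learner knows every $D_t(i)$. She can then also compute the conditional probability of $E_t$ given the past, which is
$$p_t=\rho\big(\epsilon+(1-\epsilon)\langle q_t,D_t\rangle\big).$$
She gives Hedge the losses $\hat L_t(i)=y_tD_t(i)\mathbb 1\{E_t\}/p_t$. These are unbiased for $y_tD_t(i)$, and $|\nu\hat L_t(i)|\le1$. The conditional expectation of $\sum_iq_t(i)\hat L_t(i)^2$ is $\langle q_t,D_t\rangle/p_t\le2/\rho$. By (H2), for every $i$,
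$$\mathbb E\sum_t\big(L_t(b_t)-L_t(h_i)\big)\le\frac\Lambda\nu+\frac{2\nu T}\rho+\epsilon T=\frac72T\sqrt{\Lambda/B}.$$
Adding the $1$ from (4) gives the claim. ∎

### C.3 The Lower Bound

**Construction.** Let $m=N-2\ge4$. Place points $v_0,\dots,v_m$ on a short arc of a circle of radius $\delta/2$. Place points $x_S$, one for each $S\subseteq[m]$, near the center. In the public model the $x_S$ are distinct, and in the private model they coincide. There are halfplanes $h_0,\dots,h_m,h_+$ such that, among these points, $h_j$ accepts only $v_j$ and $h_+$ accepts exactly $v_0,\dots,v_m$. These $N$ halfplanes form $\mathcal H$.

For a parameter $\Delta\in(0,1/16]$, define the following distribution $P_0$ on agents.

| Label | True features | Feasible set $K$ | Probability |
|---|---|---|---|
| $-1$ | $x_S$ | $\{x_S,v_0\}\cup\{v_j:j\in S\}$ | $1/2$ in total, with $S$ uniform |
| $+1$ | $v_1$ | $\{v_0,\dots,v_m\}$ | $1/4-\Delta$ |
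| $+1$ | $v_0$ | $\{v_0\}$ | $1/4+\Delta$ |

Ties go first to the true features, then to $v_1,\dots,v_m$ in this order, and last to $v_0$. All agents are $\delta$-bounded, and in the public model $K$ is a function of the true features. For $j\in[m]$, the distribution $P_j$ is the same as $P_0$, except that $j\in S$ with probability $1/2-4\Delta$. Write $\mathbb E_j$ for expectation with i.i.d. agents from $P_j$.

For a function $f$ with values in $[0,1]$, define:

- $\chi(f)$, the indicator that $f(v_j)\ge f(v_0)$ for some $j\in[m]$;
- $\pi(f)$, the probability under $P_0$ that a negative agent stays at $x_S$;
- $w_j(f)$, the measure of the levels $u\in[0,1]$ at which $v_j$ is the only one of $v_0,\dots,v_m$ with $f>u$.

Note that $\sum_jw_j(f)\le1$.

**Lemma C.3.** *Suppose that the learner commits to $f$ for one timestep. Under $P_j$ with $j\in[m]$, her expected Stackelberg regret to $h_j$ is at least $\Delta(1-w_j(f))$. Under $P_0$, the average of her expected external regrets to $h_0$ and $h_+$ is at least $\Delta\chi(f)/2+\pi(f)/4$.*

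*Proof.* For a set $A$, let $M_j(A)=\mathbb E_j[y\,\mathbb 1\{K\cap A\ne\emptyset\}]$. The labels are balanced, so the expected loss of $f$ is $\frac12-G_j(f)$, where
$$G_j(f)=\mathbb E_j\Big[y\max_Kf\Big]=\int_0^1M_j(\{f>u\})\,du.$$
For $0\le j\le m$, there are four cases.

1. If $v_0\in A$, every agent reaches $A$, so $M_j(A)=0$.
2. If $A$ contains no $v_i$, only negative agents can reach it, so $M_j(A)\le0$.
3. If $v_0\notin A$ and $v_i\in A$ for some $i\in[m]\setminus\{j\}$, then $M_j(A)\le(\frac14-\Delta)-\frac14=-\Delta$.
4. If $j\ge1$ and $v_j$ is the only $v_i$ in $A$, then $M_j(A)\le(\frac14-\Delta)-(\frac14-2\Delta)=\Delta$, with equality for $A=\{v_j\}$.

For $j\ge1$ this gives $G_j(f)\le\Delta w_j(f)$ and $G_j(h_j)=\Delta$, which is the first claim. For $j=0$ it gives $G_0(f)\le0$.

Let $z$ be the report induced by $f$. The average external regret in the second claim equals
$$\tfrac12\mathbb E_0[yh_0(z)]+\tfrac12\mathbb E_0[yh_+(z)]-G_0(f).$$
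We have $\mathbb E_0y=0$, and $h_+$ rejects only negative agents who stay at $x_S$. So $\mathbb E_0[yh_+(z)]=\pi(f)/2$.

By the tie-breaking rule, $z\ne v_0$ exactly when $K$ meets $A_f=\{v\ne v_0:f(v)\ge f(v_0)\}$. Hence $\mathbb E_0[yh_0(z)]=-M_0(A_f)$, which is at least $\Delta\chi(f)$ by cases 2 and 3. ∎

**Lemma C.4.** *Let $k_j(f)$ be the Kullback–Leibler divergence of the law of $(z,y)$ under $P_0$ from its law under $P_j$, when the learner commits to $f$. Then*
$$\sum_{j=1}^mk_j(f)\le64\Delta^2\big(2\chi(f)+m\pi(f)\big).$$
*In the private model, the term $m\pi(f)$ can be omitted.*

*Proof.* Only negative agents contribute. Let $Z$ be a negative agent's report, which is a function of $S$. Let $\sigma_j=1$ if $j\in S$ and $\sigma_j=-1$ otherwise, and put $\beta_j=\mathbb E_0[\sigma_j\mid Z]$. The likelihood ratio of $P_j$ to $P_0$ is $1-8\Delta\sigma_j$ for $S$, and hence $1-8\Delta\beta_j$ for $Z$. We have $\mathbb E_0\beta_j=0$ and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. Therefore
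$$k_j(f)=\tfrac12\mathbb E_0[-\ln(1-8\Delta\beta_j)]\le32\Delta^2\,\mathbb E_0\beta_j^2.$$
Pinsker's inequality gives $\mathbb E_0\beta_j^2\le2I(\sigma_j;Z)$, with information measured in nats. The $\sigma_j$ are independent, so $\sum_jI(\sigma_j;Z)\le I(S;Z)=H(Z)$. It remains to bound this entropy.

Let $Z'$ be the agent's favorite point of $K\setminus\{x_S\}$. If $\chi(f)=0$, then $Z'=v_0$. Otherwise $Z'$ is determined by the first index in a fixed list that belongs to $S$, or by the fact that none does. It is then distributed as a function of a geometric variable with parameter $1/2$, whose entropy is $2\ln2$. So $H(Z')\le2\chi(f)$.

In the private model, $Z$ is a function of $Z'$, and we are done. In the public model, let $Z''=S$ if the agent stays at $x_S$, and let $Z''=\bot$ otherwise. Then $Z$ is a function of $(Z',Z'')$. Writing $\pi=\pi(f)$ and using $m\ge4$,
$$H(Z'')=\pi m\ln2+(1-\pi)\ln\frac1{1-\pi}\le\pi(m\ln2+1)\le m\pi.\qquad∎$$

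*Proof of Theorem 5.2.* Let $c_1=2^{-11}$ and $\Delta=c_1\Gamma/T\le1/16$. Let $f_1,\dots,f_T$ be the learner's commitments. Her external regret guarantee also holds under $P_0$, so Lemma C.3 gives
$$\mathbb E_0\sum_t\chi(f_t)\le\min\{T,2B/\Delta\},\qquad\mathbb E_0\sum_t\pi(f_t)\le4B.$$
Let $\bar k$ be the average over $j\in[m]$ of the divergence of the whole transcript under $P_0$ from that under $P_j$. By the chain rule and Lemma C.4,
$$\bar k\le\min\Big\{\frac{128\Delta^2T}m,\ \frac{256\Delta B}m\Big\}+256\Delta^2B,$$
where the last term is present only in the public model.

Since $\Gamma\le\sqrt{NT}+NT/B$, either $\Delta\le2c_1\sqrt{N/T}$ or $\Delta\le2c_1N/B$. As $N\le3m/2$, the minimum is at most $768c_1=3/8$. In the public model $\Delta\le c_1/\sqrt B$, so the last term is at most $256c_1^2$. Hence $\bar k\le1/2$.

Let $\bar w_j=\frac1T\sum_tw_j(f_t)\in[0,1]$. By Pinsker's and Jensen's inequalities,
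$$\frac1m\sum_{j=1}^m\mathbb E_j\bar w_j\le\frac1m\sum_{j=1}^m\mathbb E_0\bar w_j+\sqrt{\bar k/2}\le\frac1m+\frac12\le\frac34.$$
By Lemma C.3, some $j$ has $\mathbb E_jR_{\rm st}\ge\Delta T/4=2^{-13}\Gamma$. Some fixed sequence of agents therefore has at least this expected Stackelberg regret. ∎
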